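\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theor}{Theorem}
\newtheorem{prop}[theor]{Proposition}
\newtheorem{corol}[theor]{Corollary}
\newtheorem{lemma}[theor]{Lemma}

\newcommand{\R}{\mathbb R}
\newcommand{\HH}{\mathcal H}
\newcommand{\va}{\mathbf a}
\newcommand{\vb}{\mathbf b}
\newcommand{\ve}{\mathbf e}
\newcommand{\vf}{\mathbf f}
\newcommand{\vp}{\mathbf p}
\newcommand{\vq}{\mathbf q}
\newcommand{\vr}{\mathbf r}
\newcommand{\vw}{\mathbf w}
\newcommand{\vz}{\mathbf z}
\newcommand{\hw}{\widehat{\mathbf w}}

\title{Almost sure learnability of high-dimensional targets\\ by four-parameter models and gradient flow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yarotsky (2024) proved that, given a probability distribution of targets in $\R^d$, a smooth two-parameter model trained by gradient flow (GF) can learn the target with probability arbitrarily close to 1. We show that four parameters give probability exactly 1. More generally, for every $\sigma$-finite Borel measure on a separable Hilbert space there is a $C^\infty$ four-parameter model that learns almost every target. In particular, a single model learns Lebesgue almost all of $\R^d$, and the learnable set of an underparameterized model can be dense. The number four is optimal: with $W\le 3$ parameters and $W<d$ there is always a ball of non-learnable targets, without any nondegeneracy assumption on the model. We also strengthen the two-parameter theorem itself: in any separable Hilbert space, the failures can be confined, up to a null set, to an arbitrarily thin prescribed slab.
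\end{abstract}

\section{Introduction}

A model with few parameters can approximate a very large family of targets. For example, neural networks of fixed size with suitable activations approximate all continuous functions on a cube \citep{maiorov1999,yarotsky2021}. Finding the approximating parameters by gradient descent is a different matter. When the number $W$ of parameters is less than the dimension $d$ of the target space, one expects the optimization to stop at a positive loss. Results in this direction are available for lazy training \citep{chizat2019} and for underparameterized ReLU networks with generic data \citep{chen2025}.

\citet{yarotsky2024} showed that a specially designed model can largely avoid this outcome. Let $F_\Phi$ be the set of targets that the model $\Phi$ learns by gradient flow (GF); see Section~\ref{sec:setting} for the definition.

\begin{theor}[\citealt{yarotsky2024}]\label{th:old}
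For every Borel probability measure $\mu$ on $\R^d$, $d<\infty$, and every $\epsilon>0$, some $C^\infty$ map $\Phi:\R^2\to\R^d$ satisfies $\mu(\R^d\setminus F_\Phi)<\epsilon$.
\end{theor}

To our knowledge this is the strongest published result of its kind. Its proof gives up a portion of the targets at each of infinitely many stages, and guarantees learning on a compact Cantor set. The same paper gives evidence that such losses cannot be avoided: if $W<d$ and $\Phi$ is $C^2$ with a Jacobian of rank $W$ at the initial point, then a whole ball of targets is non-learnable. It asks whether this remains true for degenerate and less regular models, and whether Theorem~\ref{th:old} extends to infinite measures and to infinite-dimensional spaces. These problems lead to the following question.
\begin{center}
\emph{Can a fixed number of parameters suffice to learn almost every target, and if so, how many?}
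\end{center}

\textbf{Our contribution} is an exact answer.
\begin{enumerate}
\item Our main result is that four parameters suffice to learn almost every target, for any $\sigma$-finite measure on any separable Hilbert space (Theorem~\ref{th:four}). Thus two more parameters remove three restrictions of Theorem~\ref{th:old}: $\epsilon>0$, $\mu(\R^d)<\infty$ and $d<\infty$. It also follows that the non-density theorem is false without its rank assumption.
\item Three parameters do not suffice. If $W\le3$ and $W<d$, then $F_\Phi$ is not dense for any model with a locally Lipschitz differential (Theorem~\ref{th:three}). So for every $\sigma$-finite measure of full support the least number of parameters is $\min(d,4)$ (Corollary~\ref{cor:sharp}).
\item Two parameters suffice to learn almost every target outside an arbitrarily thin prescribed slab (Theorem~\ref{th:two}). This contains Theorem~\ref{th:old}, and gives success probability 1 for all distributions with bounded support.
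\end{enumerate}

Section~\ref{sec:setting} fixes the setting, Section~\ref{sec:imposs} treats the lower bound, and Section~\ref{sec:learn} presents the positive results. Section~\ref{sec:discuss} lists what remains open. The main text explains the ideas. Complete proofs are in the appendices named in the theorem headings; they do not use Theorem~\ref{th:old}.

\section{The setting}\label{sec:setting}

We use the setting of \citet{yarotsky2024}. The \emph{target space} $\HH$ is a real separable Hilbert space of dimension $1\le d\le\infty$, for instance $L^2(\nu)$ for a distribution $\nu$ of inputs in $\R^n$. A \emph{model} with $W$ parameters is a differentiable map $\Phi:\R^W\to\HH$ whose differential $D\Phi$ is locally Lipschitz. ``Smooth'' means $C^\infty$. For a target $\vf\in\HH$, the GF trajectory $\vw_\vf(t)$ solves
\begin{equation}\label{eq:gf}
\dot\vw=-\nabla L_\vf(\vw)=D\Phi(\vw)^*(\vf-\Phi(\vw)),\qquad L_\vf(\vw)=\tfrac12\|\vf-\Phi(\vw)\|^2,
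\end{equation}
with $\vw(0)=\mathbf 0$. Since $\frac{d}{dt}L_\vf=-\|\dot\vw\|^2$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:apriori}
\|\vw_\vf(t)\|^2\le tL_\vf(\mathbf 0).
\end{equation}
Hence the trajectory exists for all $t\ge0$, and for fixed $t$ it is locally Lipschitz in $\vf$. The set of \emph{learnable} targets is
\[
F_\Phi=\{\vf\in\HH:\ L_\vf(\vw_\vf(t))\to0\text{ as }t\to\infty\}.
\]
It is a $G_\delta$ set, because the loss is monotone in $t$ and continuous in $\vf$.

We use two standard facts on differential equations (see, e.g., \citealp{chicone2006}). If a GF trajectory stays in a compact set, then its limit points form a nonempty connected set of critical points. In the plane, a nondegenerate saddle of a smooth loss attracts exactly two nonconstant orbits. We also recall that every $\sigma$-finite measure has the same null sets as some finite measure, so in the proofs all measures can be taken finite.

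\section{Impossibility with three parameters}\label{sec:imposs}

\begin{theor}[\ref{app:three}]\label{th:three}
Let $W\le 3$ and $W<d\le\infty$. Then for every model $\Phi:\R^W\to\HH$ the set $\HH\setminus F_\Phi$ contains a ball.
\end{theor}

The idea of the proof is as follows. Call a point $\vw$ \emph{attained} if GF with the target $\Phi(\vw)$ converges to $\vw$ exponentially fast. The origin is always attained. If $D\Phi$ has rank $W$ at an attained point, then a loss barrier confines the trajectories of all nearby targets; at the origin this is the argument of \citet{yarotsky2024}. To handle lower ranks we show that an attained point of rank $r$ belongs to an $r$-dimensional family of attained points. If $r=W-1$, then only two directions of escape remain. At a generic member of the family, each is blocked either by a barrier or by a region where the model does not depend on the remaining coordinate. If the family through the origin has rank 1 throughout, then it is a curve invariant under GF for all targets.

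So a model with $W<d$ and a dense learnable set needs an attained point of rank at least 2, while all its attained points must have rank at most $W-2$. This forces $W\ge4$.

\section{Almost sure learning with two and four parameters}\label{sec:learn}

Our main result shows that there is no further obstruction.

\begin{theor}[\ref{app:four}]\label{th:four}
Let $\mu$ be a $\sigma$-finite Borel measure on a separable Hilbert space $\HH$. Then there exists a $C^\infty$ map $\Phi:\R^4\to\HH$ such that $\mu(\HH\setminus F_\Phi)=0$.
\end{theor}

\textbf{Examples:}
\begin{enumerate}
\item Let $\mu$ be the Lebesgue measure on $\R^d$. The resulting model succeeds with probability 1 under every distribution of targets that has a density. It needs no information about this distribution, not even its location or scale.
\item Let $\mu$ be the Wiener measure on $L^2[0,1]$. The resulting four-parameter model learns almost every Brownian path.
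\end{enumerate}

\begin{corol}\label{cor:sharp}
Let $\mu$ be a $\sigma$-finite Borel measure on $\HH$ that is positive on every ball. The following are equivalent:
\begin{enumerate}
\item[(a)] $W\ge\min(d,4)$;
\item[(b)] some smooth $W$-parameter model learns $\mu$-almost every target;
\item[(c)] some $W$-parameter model has a dense set of learnable targets.
\end{enumerate}
\end{corol}
\begin{proof}
Assume (a). If $W\ge d$, a surjective linear model learns every target. Otherwise $W\ge 4$, and we add unused parameters to the model of Theorem~\ref{th:four}. This gives (b). A set of full measure is dense, so (b) implies (c). Theorem~\ref{th:three} says that (c) implies (a).
\end{proof}

As $F_\Phi$ is a $G_\delta$, these models also learn a generic target in the sense of Baire. One cannot replace ``almost every'' by ``every'': when $W<d$, the non-learnable targets are dense \citep{yarotsky2024}.

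The first half of the proof of Theorem~\ref{th:four} uses only two parameters and gives the following result.

\begin{theor}[\ref{app:two}]\label{th:two}
Let $\mu$ be a $\sigma$-finite Borel measure on a separable Hilbert space $\HH$, and let $S=\{\vf:|\langle\vf-\vp,\ve\rangle|<\delta\}$ with $\vp\in\HH$, $\|\ve\|=1$ and $\delta>0$. Then there exists a $C^\infty$ map $\Phi:\R^2\to\HH$ that learns $\mu$-almost every target outside $S$.
\end{theor}

There are infinitely many disjoint slabs, so a probability measure gives one of them mass less than $\epsilon$. This yields Theorem~\ref{th:old} for all $d\le\infty$. If the support of $\mu$ misses some slab, for instance if it is bounded, then we get $\epsilon=0$. We now sketch the two proofs.

\paragraph{Learning without losses.} From the proof of Theorem~\ref{th:old} we borrow the roles of two parameters: $u$ measures progress, and nested intervals of $v$ correspond to a hierarchy of sets of targets. We assemble the model from two kinds of blocks. A \emph{move} shifts the output in a direction that reduces the loss for all targets of the current set. A \emph{test} sends a trajectory to one of two exits according to the approximate sign of a linear functional of the residual. The target sets of the two exits overlap, so borderline targets may use either exit and need not be discarded. A trajectory can fail a test only by converging to a saddle, and a generic shift of the test makes this a null event. Finitely many tests determine the direction from the current output to a finite-dimensional projection of the target. Two such directions locate the projection by triangulation, and a move approaches it.

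\paragraph{Removing the slab.} This construction needs a positive lower bound on one coordinate of the residual, say $|f_3|$. We would like to sort the targets by the size of $f_3$ and use a separate hierarchy for each class. Suppose that $v$ could be coupled weakly to $f_3$ \emph{for a bounded time only}. Then $v$ would become nonzero while staying below $|f_3|$ in absolute value, and so would certify a lower bound. If the coupling lasts indefinitely, then the model fits small values of $f_3$ exactly and stops. We therefore need a clock that works for all targets, however small.

Two more parameters $x,y$ provide it. Near the origin the first two outputs of our model are
\[
x+xy^2u\qquad\text{and}\qquad 2y.
\]
While they fit a small pair $(f_1,f_2)$ with $f_1f_2\neq0$, the ratio $u/(x^2y^2)$ changes from $1/4$ to about $4/9$, on a time scale independent of the target. We let the coupling act only where this ratio is below $1/3$. The clock works because the parameters depend on the path taken by the outputs, not just on their current values. This phenomenon is known for non-commuting parametrizations in the study of implicit bias \citep{li2022}. The Jacobian of our model at the origin has rank 2, in agreement with Section~\ref{sec:imposs}.

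\section{Discussion}\label{sec:discuss}

\paragraph{Main takeaways.} For a distribution of full support in dimension $d\ge4$, two parameters give any success probability below 1, while probability 1 requires exactly four. For $d>4$, a smooth four-parameter model achieving this must be degenerate at initialization. Degeneracy of the Jacobian is usually regarded as harmful for optimization, but here it is necessary. Like Theorem~\ref{th:old}, our results concern specially built models and exact GF, and give no bound on the training time.

\paragraph{Open questions.}\mbox{}

\emph{Lebesgue measure with two or three parameters.} By Theorem~\ref{th:three}, Theorem~\ref{th:old} does not extend to all $\sigma$-finite measures when $W\le3$ and $W<d$: take the counting measure on a countable dense set. For the Lebesgue measure we only know that the non-learnable set of such a model has positive measure. We do not know whether this measure can be made small, or even finite, for all $d$.

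\emph{Analytic models.} We use functions that vanish on open sets. Does Theorem~\ref{th:four} hold for real analytic models, perhaps with a larger fixed number of parameters?

\appendix

\section{Proof of Theorem \ref{th:three}}\label{app:three}

Auxiliary notation is local to each appendix. Call a nonempty open set of targets a \emph{trap} if their trajectories all stay in one compact set $K\subset\R^W$. The set $\Phi(K)$ is compact. It has empty interior, because its projection to a $(W+1)$-dimensional subspace of $\HH$ is a Lipschitz image of $K$ and so has measure zero. Removing $\Phi(K)$ from a trap leaves a nonempty open set of non-learnable targets. It therefore suffices to find a trap. By \eqref{eq:apriori}, it is enough to confine the trajectories of a ball of targets from some common time on.

A point $\vw_*$ is \emph{attained} if $\|\vw_{\Phi(\vw_*)}(t)-\vw_*\|=O(e^{-\gamma_0t})$ for some $\gamma_0>0$. The \emph{rank} of a point is the rank of $D\Phi$ there. Let $\vw_*$ be attained with $J=D\Phi(\vw_*)\ne0$, and translate $\HH$ so that $\Phi(\vw_*)=\mathbf 0$. Let $P$, $\Pi$, $\Pi'$ be the orthogonal projections onto $E=\operatorname{range}J$, $(\ker J)^\perp$ and $\ker J$. By the inverse function theorem,
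\[
z=P\Phi(\vw)\in E,\qquad y=\Pi'(\vw-\vw_*)\in\ker J
\]
are coordinates near $\vw_*$. The chart and its inverse have Lipschitz differentials.

\begin{lemma}\label{lem:family}
For every small $z\in E$ there is an attained point $\hw(z)$ with first coordinate $z$ and $\|\hw(z)-\vw_*\|=O(\|z\|)$. If $\vw_*=\mathbf 0$, then moreover $\vq(t)=\vw_{\Phi(\hw(z))}(t)-\hw(z)$ satisfies
\begin{equation}\label{eq:cone}
\|\vq(t)\|\le C\|z\|e^{-\gamma t},\qquad \|\vq(t)\|\le2\|\Pi\vq(t)\|\qquad(t\ge0),
\end{equation}
with $C,\gamma>0$ independent of $z$.
\end{lemma}

\begin{proof}
We use the Lyapunov--Perron method. Put $M=J^*J$, and fix $\gamma\in(0,\gamma_0)$ at most half the least nonzero eigenvalue of $M$. For the target $\Phi(\hw)$, the difference $\vq=\vw-\hw$ obeys
\[
\dot\vq=-M\vq+R(\hw,\vq),
\]
where
\[
R(\hw,\vq)=-\big(D\Phi(\hw+\vq)-J\big)^*\big(\Phi(\hw+\vq)-\Phi(\hw)\big)-J^*\big(\Phi(\hw+\vq)-\Phi(\hw)-J\vq\big).
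\]
We have $R(\hw,\mathbf 0)=\mathbf 0$. Since $D\Phi$ is Lipschitz, on the set $\|\hw-\vw_*\|\le\epsilon$, $\|\vq\|\le\epsilon$ we have
\begin{equation}\label{eq:Rlip}
\|R(\hw,\vq)-R(\hw',\vq')\|\le C\epsilon\|\vq-\vq'\|+C\|\vq\|\,\|\hw-\hw'\|,
\end{equation}
with $C$ independent of small $\epsilon$. Let $\|\vq\|_\gamma=\sup_{t\ge0}e^{\gamma t}\|\vq(t)\|$. The solutions with $\|\vq\|_\gamma\le\epsilon$ and $\Pi\vq(0)=\xi$ are exactly the solutions in this ball of
\[
\vq(t)=e^{-Mt}\xi+\int_0^te^{-M(t-s)}\Pi R(\hw,\vq(s))\,ds-\int_t^\infty\Pi'R(\hw,\vq(s))\,ds.
\]
For $\|\xi\|\le\epsilon/2$ and $2C\epsilon/\gamma\le1/2$, the right side is a $\frac12$-contraction of the ball. So there is a unique such solution, and $\|\vq\|_\gamma\le2\|\xi\|$. By \eqref{eq:Rlip}, the solutions for two sets of data satisfy $\|\vq-\vq'\|_\gamma\le2\|\xi-\xi'\|+\|\hw-\hw'\|$. Consequently
\[
S(\hw,\xi):=\Pi'\vq(0)=-\int_0^\infty\Pi'R(\hw,\vq(s))\,ds
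\]
has Lipschitz constant $O(\epsilon)$.

Choose $T$ with $\|\vw_{\Phi(\vw_*)}(T+\cdot)-\vw_*\|_\gamma<\epsilon/2$, taking $T=0$ if $\vw_*=\mathbf 0$. Put $G(\hw)=\vw_{\Phi(\hw)}(T)$. A point $\hw$ near $\vw_*$ is attained provided $\Pi'(G(\hw)-\hw)=S(\hw,\Pi(G(\hw)-\hw))$. In the coordinates $(z,y)$ of $\hw$ this condition reads
\[
y=\Theta(z,y):=\Pi'(G(\hw)-\vw_*)-S\big(\hw,\Pi(G(\hw)-\hw)\big).
\]
The map $\Theta$ is Lipschitz, and $\Theta(0,0)=0$ by the choice of $T$. In these coordinates $\partial_y\Phi(0,0)=0$, and $G$ is a Lipschitz function of $\Phi(\hw)$. So the Lipschitz constant of $G$ in $y$ is arbitrarily small on a small neighborhood of $(0,0)$. Taking first $\epsilon$ and then this neighborhood small, we make $\Theta$ a $\frac12$-contraction in $y$. For small $z$ it has a fixed point $y=O(\|z\|)$, which defines $\hw(z)$.

If $\vw_*=\mathbf 0$, then $T=0$ and $\xi=-\Pi\hw(z)$, which gives the first inequality in \eqref{eq:cone}. The second is the bound $\|\vq\|_\gamma\le2\|\xi\|$ applied to the shifted solution $\vq(t+\cdot)$.
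\end{proof}

\begin{lemma}\label{lem:corank}
If some attained point has rank at least $\max(1,W-1)$, then there is a trap.
\end{lemma}

\begin{proof}
Let $\vw_*$ be this point. If its rank is $W$, then $\|\Phi-\Phi(\vw_*)\|\ge c>0$ on a small sphere around $\vw_*$. At some time the trajectories of all targets sufficiently close to $\Phi(\vw_*)$ are inside the sphere and have $\|\vf-\Phi(\vw)\|<c/2$. As the loss decreases, they never reach the sphere.

Let the rank be $W-1$, so that $y$ is a scalar. Choose $\rho>0$ and an open ball $B\subset E$ around $0$ such that $\overline B\times[-2\rho,2\rho]$ lies in the chart and $\hw(z)$ has $|y|<\rho$ for all $z\in B$. Let $A_\pm$ be the set of $z\in B$ for which $\Phi(z,\cdot)$ is constant on $\pm[\rho,2\rho]$. These sets are closed in $B$, so their boundaries are nowhere dense. Pick $z_0\in B$ outside both boundaries, and put $\vf_0=\Phi(\hw(z_0))$.

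Let $\epsilon>0$. Since $\hw(z_0)$ is attained, there are a time $T$ and a ball $U$ around $\vf_0$ of radius at most $\epsilon$ such that, for $\vf\in U$,
\[
\vw_\vf(T)\in B\times(-\rho,\rho),\qquad \|\vf-\Phi(\vw_\vf(t))\|<\epsilon\quad(t\ge T).
\]
After time $T$, while the trajectory remains in the chart, it satisfies $\|z-z_0\|\le\|\Phi(\vw)-\vf_0\|<2\epsilon$. For small $\epsilon$ it can therefore leave $B\times(-2\rho,2\rho)$ only by crossing one of the layers $\pm y\in[\rho,2\rho]$. We exclude this for the upper layer; the lower one is treated in the same way.

If $\Phi(z_0,y_1)\ne\vf_0$ for some $y_1\in[\rho,2\rho]$, then for small $\epsilon$ the last inequalities prevent $y$ from reaching $y_1$. Otherwise $z_0\in A_+$, and so $z_0$ is interior to $A_+$. Thus $\Phi=\phi(z)$ on $B'\times[\rho,2\rho]$ for an open ball $B'$ around $z_0$, where $\phi(z_0)=\vf_0$, $P\phi(z)=z$, and $D\phi$ is Lipschitz. There the loss equals $\ell(z)=\frac12\|\vf-\phi(z)\|^2$. If $B'$ and $\epsilon$ are small, then for $z,z'\in B'$
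\begin{align*}
\langle\nabla\ell(z)-\nabla\ell(z'),z-z'\rangle
={}&\langle\phi(z)-\phi(z'),D\phi(z)(z-z')\rangle\\
&+\langle\phi(z')-\vf,(D\phi(z)-D\phi(z'))(z-z')\rangle\ \ge\ \tfrac12\|z-z'\|^2.
\end{align*}
This strong convexity gives $\ell-\inf_{B'}\ell\le\|\nabla\ell\|^2\le C^2\|\nabla_\vw L_\vf\|^2$, with $C$ independent of $\epsilon$. As in \L ojasiewicz's length estimate, a nonconstant trajectory in $B'\times[\rho,2\rho]$ then satisfies
\[
\|\dot\vw\|\le-2C\tfrac{d}{dt}\big(\ell-\inf\nolimits_{B'}\ell\big)^{1/2}.
\]
So any arc of the trajectory in the layer has length $O(\epsilon)$. For small $\epsilon$ this is too short to cross the layer, and $U$ is a trap.
\end{proof}

\begin{lemma}\label{lem:rankone}
If all attained points in a neighborhood of $\mathbf 0$ have rank 1, then there is a trap.
\end{lemma}

\begin{proof}
Take $\vw_*=\mathbf 0$, and regard $z$ as the scalar $\langle\Phi(\vw),\ve\rangle$, where the unit vector $\ve$ spans $E$. Near $\mathbf 0$ define the Lipschitz maps
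\[
X(\vw)=\frac{\nabla z}{\|\nabla z\|^2},\qquad N(\vw)=\big(I-X(\nabla z)^T\big)D\Phi(\vw)^*.
\]
Since $\nabla z=D\Phi^*\ve$, the operator $N$ vanishes at points of rank 1. With $\vr=\vf-\Phi(\vw)$, GF takes the form
\begin{equation}\label{eq:split}
\dot\vw=\dot z\,X(\vw)+N(\vw)\vr.
\end{equation}
Let $\Gamma'=X(\Gamma)$ and $\Gamma(0)=\mathbf 0$, so that $z(\Gamma(s))=s$. We claim that for small $s>0$ the finite number $\Delta=\sup_{|z|\le s}\|\hw(z)-\Gamma(z)\|$ is zero.

Let $|z_1|\le s$, and consider the trajectory for the target $\Phi(\hw(z_1))$. By \eqref{eq:cone}, $\vr=-J\vq+O(s\|\vq\|)$, where $J\vq$ is a multiple of $\ve$ of norm at least $\|J\|\|\vq\|/2$. Hence, for small $s$,
\[
\|\vr(t)\|\le2|\langle\vr(t),\ve\rangle|=2|z_1-z(t)|,\qquad\int_0^\infty\|\vr(t)\|\,dt\le Cs.
\]
The difference $z_1-z(t)$ cannot change sign, since the trajectory stops if it vanishes. Also $|z_1-z(t)|\le\|\vr(0)\|\le2|z_1|$. Together these facts give $|z(t)|\le|z_1|\le s$.

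Put $\eta(t)=\vw(t)-\Gamma(z(t))$. As $N(\hw(z(t)))=0$, we have $\|N(\vw(t))\|\le C(\|\eta(t)\|+\Delta)$. Using \eqref{eq:split} and $|\dot z|\le C\|\vr\|$, we get
\[
\|\dot\eta\|\le|\dot z|\,\|X(\vw)-X(\Gamma(z))\|+\|N(\vw)\|\,\|\vr\|\le C'\|\vr\|(\|\eta\|+\Delta).
\]
Since $\eta(0)=\mathbf 0$, Gronwall's inequality gives $\|\eta(t)\|\le(e^{C''s}-1)\Delta$. Let $t\to\infty$ and take the supremum over $z_1$. Then $\Delta\le(e^{C''s}-1)\Delta$, which proves the claim.

Thus $N=0$ on $\Gamma([-s,s])$. By \eqref{eq:split} and uniqueness, the trajectory of \emph{any} target follows $\Gamma$ as long as $|z|<s$. If $\|\vf\|<s/2$, then $|z|\le\|\Phi(\vw)\|\le2\|\vf\|<s$ at all times. These targets form a trap.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:three}]
If $D\Phi(\mathbf 0)=0$, then all trajectories are constant and $\HH$ is a trap. If some attained point has rank at least 2, then Lemma~\ref{lem:corank} applies because $W\le3$. In the remaining case all attained points near $\mathbf 0$ have rank 1, and Lemma~\ref{lem:rankone} applies.
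\end{proof}

\section{Proof of Theorem \ref{th:two}}\label{app:two}

\paragraph{Gates.} A pair $(\vp,\ve)\in\HH^2$ is \emph{admissible} for a set $C\subset\HH$ if $\inf_{\vf\in C}\langle\vf-\vp,\ve\rangle>0$. Here $\ve$ need not be a unit vector, and $C$ may be unbounded. Admissibility is preserved by small changes of $\vp$. A \emph{gate} is a tuple $(u_0,I,J,C,\vp,\ve)$, where $u_0\in\R$, $I\subset\operatorname{int}J$ are compact intervals, $C$ is a Borel set, and $(\vp,\ve)$ is admissible for $C$. We call $C,\vp,\ve$ its target set, point and direction. We prove the following statement, which is also used in Appendix~\ref{app:four}.

\begin{prop}\label{prop:tree}
Let $\dim\HH\ge2$, let $(u_0,I,J,C,\vp,\ve)$ be a gate, and let $\lambda$ be a finite Borel measure on $C\times I$. There is a smooth $\Psi:\R^2\to\HH$, equal to $\vp+(u-u_0)\ve$ on a half-plane $u\le u_0+\eta$ with $\eta>0$, with the following property. For $\lambda$-almost every $(\vf,v)$, the GF trajectory with target $\vf$ started at $(u_0,v)$ stays in $[u_0,\infty)\times\operatorname{int}J$, and its loss tends to 0.
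\end{prop}

\begin{proof}[Deduction of Theorem \ref{th:two}]
For $d=1$ use a linear model. Otherwise put $C_\pm=\{\vf:\pm\langle\vf-\vp,\ve\rangle\ge\delta\}$. Apply the proposition to the gates $(0,\{0\},[-1,1],C_\pm,\vp,\pm\ve)$ and the restrictions of $\mu$ to $C_\pm$, obtaining $\Psi_\pm$. Set $\Phi(u,v)=\Psi_\pm(\pm u,v)$ for $\pm u\ge0$. Both formulas give $\vp+u\ve$ near $u=0$, so $\Phi$ is smooth, and it learns almost every target in $C_+\cup C_-$.
\end{proof}

\paragraph{Blocks.} A map \emph{matches} a gate if it equals $\vp+(u-u_0)\ve$ at the points of its domain near $\{u_0\}\times J$. A \emph{block} attached to this gate is a smooth map $\Psi:[u_0,u_1]\times J\to\HH$, with $u_1\ge u_0+1$, that matches the gate and also one or two \emph{exit} gates $(u_1,I',J',C',\vp',\ve')$. We require $C'\subset C$ and $J'\subset J$, and the intervals $J'$ of different exits must be disjoint.

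A pair $(\vf,v)\in C\times I$ \emph{passes} the block if the trajectory with target $\vf$ started at $(u_0,v)$ stays in $[u_0,u_1]\times\operatorname{int}J$ until, in finite time, it reaches $\{u_1\}\times I'$ for an exit with $\vf\in C'$. By admissibility $\dot u>0$ at that moment, so the exit position depends continuously on the passing pair. In the next two lemmas the gate $(u_0,I,J,C,\vp,\ve)$ is given, with $C\neq\varnothing$.

\begin{lemma}[move]\label{lem:move}
Let $(\vp+\vb,\vb)$ be admissible for $C$, and let $\eta>0$. There is a block passed by all pairs that has a single exit $(u_0+1,I,J,C,\vp',\vb)$, with $\|\vp'-\vp-\vb\|<\eta$.
\end{lemma}

\begin{proof}
Take $u_0=0$. Let $A$ be smooth, with $A(u)=u$ near 0, $0\le A'\le1$, and $A'=0$ for $u\ge\epsilon$. Put $\Psi=\vp+A(u)\ve+(u-A(u))\vb$. Then $\dot v=0$ and
\[
\dot u=A'\langle\vf-\Psi,\ve\rangle+(1-A')\langle\vf-\Psi,\vb\rangle.
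\]
Where $A'\ne0$ we have $\Psi=\vp+O(\epsilon)$. Everywhere, $\langle\vf-\Psi,\vb\rangle\ge\langle\vf-\vp-\vb,\vb\rangle-\epsilon\|\ve\|\|\vb\|$. So for small $\epsilon$ the speed $\dot u$ has a positive lower bound. The exit point is $\vp+\vb+O(\epsilon)$.
\end{proof}

\begin{lemma}[test]\label{lem:test}
Let $\va\in\HH$ and $\eta>0$, and let $\lambda$ be a finite Borel measure on $C\times I$. There is a block passed by $\lambda$-almost all pairs that has two exits, with target sets
\[
C_\pm=\{\vf\in C:\langle\vf-\vp,\ve\pm\va\rangle\ge0\}.
\]
Their points are within $\eta$ of $\vp$, and their directions are positive multiples of $\ve$.
\end{lemma}

\begin{proof}
The block consists of a funnel followed by a junction. We first describe the junction, in its own coordinates $(u,v)\in[-1,8]\times\R$.

\emph{The junction.} Fix smooth nondecreasing functions $\sigma,m,\beta$ such that:
\begin{itemize}
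\item $\sigma$ is odd, $\sigma(v)=v$ on $[-1,1]$, $\sigma'>0$ on $(-2,2)$, and $\sigma=2$ on $[2,\infty)$;
\item $m=1$ for $u\le6$, and $m=8$ for $u\ge7$;
\item $\beta=0$ for $u\le0$, $0<\beta'\le\frac12$ on $(0,\frac14]$, $\beta=u^2$ on $[\frac14,6]$, and $\beta$ is constant for $u\ge7$.
\end{itemize}
For small $\epsilon>0$ put
\[
\Psi=\vp+\epsilon\Gamma(u,s),\qquad s=\sigma(m(u)v),\qquad\Gamma(u,s)=(u+2)\ve+\beta(u)\big((s^2-1)\ve+\tfrac s2\va\big).
\]
For $u\ge7$ and $\pm v\ge\frac14$ we have $s=\pm2$. So at $u=8$ the map matches gates with $I_\pm=\pm[\frac12,2]$, $J_\pm=\pm[\frac13,3]$, direction $\epsilon\ve$, and points $\vp+O(\epsilon)$.

For $\vf\in C$ let $A=\langle\vf-\vp,\ve\rangle$ and $\kappa=\langle\vf-\vp,\va\rangle/(2A)$. Thus $\vf\in C_\pm$ exactly when $\pm\kappa\ge-\frac12$. We have $L_\vf=\text{const}-\epsilon AQ(u,s)$, where
\[
Q(u,s)=u+2+\beta(u)P(s)-\frac{\epsilon}{2A}\|\Gamma(u,s)\|^2,\qquad P(s)=s^2-1+\kappa s.
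\]
After rescaling time, GF is $\dot u=Q_u+Q_ss_u$, $\dot v=Q_ss_v$. Since $A$ is bounded away from 0,
\begin{equation}\label{eq:Q}
Q_s=\beta(u)\big(2s+\kappa+O(\epsilon)\big),\qquad Q_u=1+\beta'(u)P(s)+O(\epsilon),
\end{equation}
uniformly in $\vf\in C$. All smallness conditions on $\epsilon$ below are independent of $\vf$.

Consider trajectories entering at $u=-1$ with $|v|\le\frac18$. They keep $|v|\le2$, because $s_v=0$ for $|v|\ge2$. They never return to $u=-1$, because $\dot u>0$ for $u\le0$. We claim that for each $\vf\in C$ all but finitely many of them reach $\{8\}\times I_\pm$ with a sign for which $\vf\in C_\pm$. Each of the following steps has a mirror version under $(v,\kappa)\mapsto(-v,-\kappa)$.

(i) \emph{If $\kappa\ge-\frac12$, a trajectory that reaches $v\ge\frac12$ exits through $\{8\}\times I_+$.} In the region $v\ge\frac12$ we have $2s+\kappa\ge\frac12$, so $\dot v\ge0$. A critical point in this region would have $u>0$, hence $Q_s>0$, hence $s_v=0$. Then $s=2$ and $s_u=0$, and $\dot u=1+\beta'(3+2\kappa)+O(\epsilon)>0$. So there is no critical point, and the trajectory reaches $u=8$.

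(ii) \emph{If $\kappa>\frac12$, every trajectory reaches $v\ge\frac12$.} In the region $u\le6$, $v\ge-\frac18$ we have $2s+\kappa\ge\kappa/2$. As in (i), $\dot v\ge0$ and there is no critical point, so the trajectory reaches $u=6$. Suppose that $v\le\frac12$ up to the first such time. While $u\in[5,6]$, \eqref{eq:Q} gives
\[
\dot v=u^2(2v+\kappa+O(\epsilon))\ge8\kappa,\qquad\dot u=1+2u(v^2-1+\kappa v)+O(\epsilon)\le6\kappa.
\]
So $v$ grows by at least 1 during the last passage from $u=5$ to $u=6$. This is impossible within $[-\frac18,\frac12]$.

(iii) \emph{If $|\kappa|\le\frac12$, all but finitely many trajectories reach $|v|\ge\frac12$.} By (i), a critical point with $u\le6$ has $u>0$ and $|v|<\frac12$, so $s=v$. By \eqref{eq:Q} it satisfies $v=-\kappa/2+O(\epsilon)$ and $\beta'(u)=(1+\kappa^2/4)^{-1}+O(\epsilon)$, whence $u\in(\frac14,1)$. There
\[
Q_{uu}=2P(v)+O(\epsilon)<0<2u^2+O(\epsilon)=Q_{ss}.
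\]
So these critical points are nondegenerate saddles, and by compactness they are finite in number. A trajectory that never reaches $u=6$ converges to one of them. Each saddle attracts two orbits, and different entry points give different orbits. Hence only finitely many trajectories fail to reach $u=6$. For the others, monotonicity of $Q$ gives $8+36P(s)\ge1-O(\epsilon)$ at $u=6$, so $P(s)>-\frac14$. Since $P\le-\frac12$ on $[-\frac12,\frac12]$, we get $|v|>\frac12$. The claim follows.

\emph{The funnel.} Return to the original coordinates, translated so that $u_0=0$ and $I$ is centered at 0. Choose $\rho>0$ with $[-4\rho,4\rho]\subset J$. Choose $\ell\ge1$ and a smooth $k\ge0$ compactly supported in $(0,\ell)$ such that
\[
|k'|\,|J|^2\le1,\qquad |I|\exp\Big(-\frac23\int k\Big)\le\frac\rho{16};
\]
this is possible for large $\ell$. On $[0,\ell]\times J$ the function $\alpha=u-k(u)v^2/2$ satisfies $\frac12\le\alpha_u\le\frac32$ and $0\le\alpha\le\ell$. Let $G:[0,\ell]\to[0,\epsilon]$ be an increasing diffeomorphism with slope 1 near 0 and slope $\epsilon/\rho$ near $\ell$. Put $\Psi=\vp+G(\alpha)\ve$. For small $\epsilon$, the GF velocity is $\nabla\alpha$ times a factor with a positive lower bound, and $dv/du=-kv/\alpha_u$. So every trajectory from $\{0\}\times I$ keeps $v\in I$ and reaches $u=\ell$ with $|v|\le\rho/16$.

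\emph{The shift.} On $[\ell,\ell+9\rho]\times J$ use the junction, with its coordinates given by $((u-\ell)/\rho-1,\ v/\rho-\tau)$ for some $|\tau|\le\frac1{16}$. The two formulas agree near $u=\ell$, and a similarity of the plane changes GF only by a constant time factor. For each pair $(\vf,v)$, passage fails for only finitely many $\tau$. The set of passing triples $(\vf,v,\tau)$ is relatively open. By Fubini's theorem, for almost every $\tau$ the failing pairs form a $\lambda$-null set. We fix such a $\tau$. (This step is analogous to avoiding saddles by random initialization, as in \citealp{lee2016}.)
\end{proof}

\paragraph{The tree.} We now attach blocks to exits recursively. Each exit receives the image of the measure at the entrance, restricted to the pairs that pass through this exit, under the map $(\vf,v)\mapsto(\vf,\text{exit value of }v)$. Lemma~\ref{lem:test} is always applied with the measure so obtained. Nothing is attached to exits with empty target sets, and we ignore them below.

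Choose finite-dimensional subspaces $E_1\subset E_2\subset\ldots$ of dimension at least 2, with dense union, such that $E_1$ contains the initial $\vp$ and $\ve$. Let $P_n$ be the orthogonal projection onto $E_n$. The construction proceeds in rounds. Round $n$ attaches a finite tree of blocks to each terminal gate of the previous round (for $n=1$, to the initial gate). It uses only vectors $\va,\vb\in E_n$. Hence all points and directions stay in $E_n$, and admissibility and the tests involve only $\vz=P_n\vf$. We will ensure that each terminal gate of round $n$, with target set $C'$ and point $\vp'$, satisfies
\begin{equation}\label{eq:round}
\|P_n\vf-\vp'\|\le1/n\qquad\text{for all }\vf\in C'\text{ with }\|\vf\|\le n.
\end{equation}

\paragraph{Taking a bearing.} Consider a gate with data $C,\vp,\ve$ in round $n$. By admissibility, $c=\operatorname{dist}(\vp,P_nC)>0$. Put $\theta_\vp(\vz)=(\vz-\vp)/\|\vz-\vp\|$. For $0<\eta<1$ we construct a finite tree of tests such that each terminal gate has its point within $\eta$ of $\vp$, and its target set $C'$ satisfies $\operatorname{diam}\theta_\vp(P_nC')\le\eta$. We call this \emph{taking a bearing} with accuracy $\eta$.

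Let $\delta=\eta/10$, and take a finite $\eta/4$-net of the unit sphere of $E_n$. For each vector $\va$ of the net in turn, attach to every current terminal gate the test with the vector $\|\ve'\|\va/\delta$, where $\ve'$ is the direction of that gate. Choose the tolerances so that all points stay within $\min(\eta,\delta c/2)$ of $\vp$. At the exit with sign $\pm$ of a test performed at the point $\vq$, we have $\pm\langle\vz-\vq,\va\rangle\ge-\delta\|\vz-\vq\|$. Therefore
\[
\pm\langle\theta_\vp(\vz),\va\rangle\ge-\delta-(1+\delta)\|\vq-\vp\|/c\ge-\eta/5.
\]
If two unit vectors satisfy $\|\theta-\theta'\|>\eta$, take $\va$ in the net within $\eta/4$ of $(\theta-\theta')/\|\theta-\theta'\|$. Then $\langle\theta,\va\rangle>\eta/4$ and $\langle\theta',\va\rangle<-\eta/4$. So $\theta$ and $\theta'$ cannot occur at the same terminal gate, as required.

\paragraph{Round $n$.} Start from a gate with data $C,\vp,\ve$. Put $c=\operatorname{dist}(\vp,P_nC)$ and $R=n+\|\vp\|+c$. Let $\eta$ be sufficiently small in terms of $c$ and $R$.

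First take a bearing with accuracy $\eta$. Consider a resulting gate with target set $C_1$ and point $\vq$. Choose $\vb\in E_n$ of length $c/4$ at the angle $\pi/4$ to some element of $\theta_\vp(P_nC_1)$. For $\vz\in P_nC_1$,
\[
\langle\vz-\vq-\vb,\vb\rangle/\|\vb\|\ge c(2^{-1/2}-\eta)-\eta-c/4>0.
\]
So Lemma~\ref{lem:move} gives a move to a point $\vp_1$ with $\|\vp_1-\vp-\vb\|\le2\eta$. There take a second bearing with accuracy $\eta$.

Consider a resulting gate with target set $C_2$. If $C_2$ has no element of norm at most $n$, then \eqref{eq:round} holds trivially and the round ends at this gate. Otherwise let $\vz_0$ be the projection of such an element. For $\vz\in P_nC_2$ write $\theta=\theta_\vp(\vz)$ and $\theta_1=\theta_{\vp_1}(\vz)$. Take exterior products of the identity $\|\vz-\vp\|\theta-\|\vz-\vp_1\|\theta_1=\vp_1-\vp$ with $\theta$ and with $\theta_1$. This gives
\[
\|\vz-\vp_1\|\,\|\theta\wedge\theta_1\|=\|(\vp_1-\vp)\wedge\theta\|\ge\frac c8,\qquad
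\vz=\vp+\frac{\|(\vp_1-\vp)\wedge\theta_1\|}{\|\theta\wedge\theta_1\|}\,\theta.
\]
At $\vz_0$ the first relation gives $\|\theta\wedge\theta_1\|\ge c/(8R)$. On $P_nC_2$ both $\theta$ and $\theta_1$ vary by at most $\eta$. So the second relation gives $\|\vz-\vz_0\|=O(\eta)$ on \emph{all} of $P_nC_2$, with a constant depending only on $c$ and $R$. For small $\eta$ this distance is at most $1/(4n)$.

Let $\vq_2$ be the point of this gate. If $\|\vq_2-\vz_0\|\le1/(2n)$, then \eqref{eq:round} holds and the round ends. Otherwise let $\vq_2+\vb_2$ be the point of the segment $[\vq_2,\vz_0]$ at distance $1/(2n)$ from $\vz_0$. Then $\langle\vz-\vq_2-\vb_2,\vb_2\rangle\ge\|\vb_2\|/(4n)$ on $P_nC_2$. A move by $\vb_2$ with tolerance $1/(4n)$ achieves \eqref{eq:round}.

\paragraph{Conclusion.} The rectangles of the blocks form a locally finite family, since each has length at least 1 and at most two exits. They meet only along gates, near which both maps are given by the same affine formula. Add a half-plane $u\le u_0+\eta$, with small $\eta$, carrying the affine formula of the initial gate. We obtain a map on a closed subset of $\R^2$ that extends smoothly to a neighborhood of each point. A partition of unity extends it to a smooth $\Psi:\R^2\to\HH$.

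There are countably many blocks, and each loses a null set of pairs. So $\lambda$-almost every pair passes all blocks along its path and completes every round. For $n\ge\|\vf\|$, at the end of round $n$ we have $\|\vf-\Psi\|\le\|\vf-P_n\vf\|+1/n$ by \eqref{eq:round}. This tends to 0, and Proposition~\ref{prop:tree} is proved. \qed

\section{Proof of Theorem \ref{th:four}}\label{app:four}

For $d\le4$ use a linear model. Let $d>4$, choose orthonormal vectors $\ve_1,\ve_2,\ve_3$, and put $f_i=\langle\vf,\ve_i\rangle$ and $\HH'=\{\ve_1,\ve_2\}^\perp$. In a family of parallel hyperplanes only countably many have positive measure. After translating $\HH$, we may therefore assume that $f_1f_2f_3\ne0$ almost everywhere. The parameters are $(x,y,u,v)$.

\paragraph{The initial part of the model.} Let $\omega(t)=e^{-1/t}$ for $t>0$, and $\omega(t)=0$ for $t\le0$. Fix the following smooth functions on $\R$:
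\begin{itemize}
\item $\zeta$ equals 1 on $[-\frac14,\frac14]$ and vanishes outside $[-\frac12,\frac12]$;
\item $\sigma$ is odd, with $\sigma'>0$ on $(-1,1)$ and $\sigma'=0$ elsewhere;
\item $\chi$ is odd, nondecreasing, positive on $(0,\infty)$, and constant on $[1,\infty)$ and on each \emph{plateau} $[2^{-j},\frac322^{-j}]$, $j\ge0$;
\item $g$ is positive with bounded derivative, $g'>0$ on $(-\infty,3)$, and $g$ is constant on $[3,\infty)$.
\end{itemize}
To obtain $\chi$, integrate a sum of bumps with rapidly decreasing heights placed between the plateaus. Define $\pi=(\pi_1,\pi_2):\R^3\to\R^2$ by
\[
\pi(x,y,u)=(x+xy^2k,\ 2y),\qquad k=u\,\zeta(u)\zeta(x/\rho)\zeta(y/\rho).
\]
Since $\nabla(xy^2k)=O(\rho^2)$, we can fix $\rho>0$ so small that $\partial_x\pi_1\ge\frac12$ and $D\pi\,D\pi^T\ge\frac34I$ everywhere. In particular $|\pi_1|\ge|x|/2$. For a small $\delta>0$ put
\begin{gather*}
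h(x,y,u)=\omega(u)\,\omega\big(\tfrac13x^2y^2-u\big)\,\omega\big(\tfrac14\delta^2-\|\pi\|^2\big),\\
\psi=\delta^2\big(\sigma(v)h(x,y,u)+\chi(v)g(u)\big),\qquad\Phi^0=\pi_1\ve_1+\pi_2\ve_2+\psi\ve_3.
\end{gather*}
From now on the constants in $O(\cdot)$ depend only on the fixed functions and on $\rho$. On the support of $h$ we have $|x|,|y|\le\delta$ and $0\le u\le x^2y^2/3$. As $\omega(u)$ and $\omega'(u)$ are $O(|u|)$, and $k$ has compact support,
\begin{equation}\label{eq:bounds}
\nabla h=O(x^2y^2),\quad\partial_x\pi_1=1+O(y^2),\quad\partial_y\pi_1=O(|xy|),\quad\partial_u\pi_1=O(|x|y^2).
\end{equation}

\begin{prop}\label{prop:sort}
For all sufficiently small $\delta$ the following holds. If $f_1f_2f_3\ne0$, then the trajectory of $\Phi^0$ with target $\vf$ reaches $u=1$. At the first such time, the value $V(\vf)$ of $v$ has the sign of $f_3$, and $0<|V(\vf)|<\min(1,|f_3|)$. The function $V$ is continuous.
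\end{prop}

\begin{proof}
By the symmetry $(v,f_3)\mapsto(-v,-f_3)$, assume $f_3>0$. Put $\vz=(x,y,u)$, $\vr=(r_1,r_2)=(f_1,f_2)-\pi(\vz)$ and $r_3=f_3-\psi$. The GF equations are
\begin{equation}\label{eq:four}
\dot\vz=D\pi^T\vr+r_3\delta^2\sigma(v)\nabla h+(0,0,B),\qquad\dot v=r_3\delta^2\big(\sigma'(v)h+\chi'(v)g(u)\big),
\end{equation}
where $B=r_3\delta^2\chi(v)g'(u)$. The hyperplane $v=1$ is invariant, so $v<1$ at all times. Let $t_*\le\infty$ be the first time at which $v=f_3$. We have $\psi=0$ at $v=0$, and $0\le\partial_v\psi\le\frac12$ for small $\delta$. Hence on $[0,t_*)$
\begin{equation}\label{eq:signs}
\dot v\ge0,\qquad v\ge0,\qquad f_3/2\le r_3\le f_3,\qquad B\ge0.
\end{equation}

\emph{Step 1: the clock.} We claim that there is $T\ge2$ such that, for all small $\delta$ and all targets with $f_1f_2\ne0$ and $0<f_3<1$,
\begin{equation}\label{eq:clock}
h(\vz(t))=0\qquad\text{for }T\le t<t_*.
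\end{equation}
We will choose $T$ first and $\delta$ afterwards, and we may assume $t_*>T$. All estimates in this step are on $[0,t_*)$. There $r_3\le1$, so $\dot\vr=-D\pi\,D\pi^T\vr+O(\delta^2)$ and
\[
\|\vr(t)\|\le e^{-3t/4}\|\vr(0)\|+O(\delta^2),\qquad\vr(0)=(f_1,f_2).
\]
If $\|\vr(0)\|\ge\delta$, then for $t\ge2$ we get $\|\vr(t)\|\le\|\vr(0)\|/2$. So $\|\pi(\vz)\|\ge\delta/2$ and $h=0$.

Now let $\|\vr(0)\|<\delta$. Then $\vr,x,y$ are $O(\delta)$. Put
\[
a=f_1,\quad b=f_2/2,\qquad X=x/a,\quad Y=y/b,\qquad R_1=r_1/a,\quad R_2=r_2/(2b).
\]
Thus $R_1=1-X(1+y^2k)$ and $R_2=1-Y$. By \eqref{eq:bounds} and \eqref{eq:four},
\[
\dot X=1-X+O(\delta^2)(1+|X|),\qquad\dot Y=4(1-Y)+O(\delta^2)|Y|.
\]
Therefore, uniformly in time,
\begin{equation}\label{eq:XY}
X=1-e^{-t}+O(\delta^2),\quad Y=1-e^{-4t}+O(\delta^2),\quad R_1=e^{-t}+O(\delta^2),\quad R_2=e^{-4t}+O(\delta^2).
\end{equation}
The equation for $u$ is
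\[
\dot u=a^2b^2\big(R_1XY^2\partial_uk+O(\delta^2)\big)+B,\qquad0\le B=O(\delta^2).
\]
On $[0,T]$ this gives $u=O(T\delta^2)$, so $\partial_uk=1$ there. Since
\[
\int_0^\infty e^{-t}(1-e^{-t})(1-e^{-4t})^2\,dt=\int_0^1(1-s)(1-s^4)^2\,ds=\frac49,
\]
we obtain
\begin{equation}\label{eq:uT}
\frac{u(T)}{a^2b^2}\ge\frac49-e^{-T}-O(T\delta^2),\qquad\text{whereas}\qquad\frac{x^2y^2}{3a^2b^2}\le\frac13+O(\delta^2)\ \text{ at all times}.
\end{equation}
So for large $T$ and small $\delta$ we have $u>x^2y^2/3$ at time $T$. We show that this persists. As long as it holds, $\nabla h=0$, and
\[
\dot r_1=-\|\nabla\pi_1\|^2r_1-2r_2\partial_y\pi_1-B\partial_u\pi_1,\qquad\dot r_2=-4r_2-2r_1\partial_y\pi_1,\qquad\dot u=r_1\partial_u\pi_1+B.
\]
By \eqref{eq:bounds} and \eqref{eq:XY}, $\partial_y\pi_1=O(|ab|)$ and $\partial_u\pi_1=O(|a|b^2)$. Also $\|\nabla\pi_1\|^2\ge\frac34$. Hence $N=|R_1|+|R_2|$ satisfies, for almost every such time,
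\[
\dot N\le-\tfrac12N+O(\delta^2)B,\qquad\dot u\ge B-C_1a^2b^2N,
\]
with $C_1$ independent of $T$, $\delta$ and $\vf$. As $B\ge0$, the quantity $u-2C_1a^2b^2N$ is nondecreasing for small $\delta$. Using \eqref{eq:XY} and \eqref{eq:uT} at time $T$, we get
\[
\frac{u(t)}{a^2b^2}\ge\frac49-(1+4C_1)e^{-T}-O(T\delta^2)\ge\frac25,
\]
once $T$ is large and then $\delta$ is small. By the second bound in \eqref{eq:uT}, the equality $u=x^2y^2/3$ is never reached. This proves \eqref{eq:clock}.

\emph{Step 2: $t_*=\infty$.} For $f_3\ge1$ this follows from $v<1$. Let $f_3<1$. Up to time $\min(T,t_*)$ we have $v=O(T\delta^2)f_3\le f_3/4$, so $t_*>T$. On $[T,t_*)$, \eqref{eq:clock} gives $\dot v=r_3\delta^2\chi'(v)g(u)$, so $v$ cannot cross a plateau. The interval $[f_3/4,3f_3/4]$ contains a plateau. Hence $v\le3f_3/4$ on $[0,t_*)$, and $t_*=\infty$. Thus \eqref{eq:signs} holds at all times.

\emph{Step 3: $v$ becomes positive.} Otherwise $v\equiv0$ and $\dot\vz=D\pi^T\vr$. As $t\to0$ this gives
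\[
x=f_1t+O_\vf(t^2),\qquad y=2f_2t+O_\vf(t^2),\qquad u=f_1^2f_2^2t^4+O_\vf(t^5).
\]
So $u/(x^2y^2)\to\frac14$, and $h>0$ for small $t>0$. Then $\dot v>0$ by \eqref{eq:four}, a contradiction.

\emph{Step 4: $u$ reaches 1.} Suppose not. We have $u\ge-1$, since $\dot u=B\ge0$ for $u\le-\frac12$. The variables $x,y$ are bounded because the loss is. So the trajectory has a limit point, which is critical. There $u\le1$, $0<v\le1$ and $r_3>0$. The bounded vector field $\mathbf n=(-\partial_u\pi_1/\partial_x\pi_1,0,1)$ lies in $\ker D\pi$. Taking the scalar product of the first equation in \eqref{eq:four} with $\mathbf n$, and using the second, we find at the limit point
\[
\sigma(v)\,\mathbf n\cdot\nabla h+\chi(v)g'(u)=0,\qquad\sigma'(v)h=0.
\]
If $h=0$, then $\nabla h=0$ because $h\ge0$, and the first equation fails. If $h>0$, then $v=1$, $u\in[0,1]$ and $\nabla h=O(\delta^4)$. The first equation then fails for small $\delta$, since $\chi(1)\min_{[0,1]}g'>0$.

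So the trajectory reaches $u=1$. It has $v>0$ at that time, because for $u\ge\frac12$ the speed $\dot u=B$ vanishes while $v=0$. Hence $\dot u>0$ at $u=1$, which implies that $V$ is continuous. The upper bound on $V$ follows from $v<1$ and Step 2.
\end{proof}

\paragraph{The full model.} We set
\begin{equation}\label{eq:full}
\Phi=\pi_1\ve_1+\pi_2\ve_2+\delta^2\sigma(v)h(x,y,u)\ve_3+\Psi(u,v),
\end{equation}
where $\Psi:\R^2\to\HH'$ is a smooth map, constructed below, that equals $\delta^2\chi(v)g(u)\ve_3$ for $u\le2$. Then $\Phi=\Phi^0$ for $u\le2$, so Proposition~\ref{prop:sort} applies to $\Phi$. For $u\ge\frac12$ we have $\Phi=x\ve_1+2y\ve_2+\Psi(u,v)$. There GF splits into
\begin{equation}\label{eq:linear}
\dot x=f_1-x,\qquad\dot y=2(f_2-2y),
\end{equation}
and the GF of $\Psi$ whose target is the projection $\vf'$ of $\vf$ to $\HH'$. It remains to lead almost every trajectory of $\Psi$ from $(1,V(\vf))$ to a gate.

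\paragraph{Separating the scales.} For $j\ge0$ choose $v_j\in(2^{-j},\frac322^{-j})$ with $\mu\{|V|=v_j\}=0$. Then for almost every target, $|V(\vf)|$ lies in one of the intervals $U_j=(v_{j+1},v_j)$. Let $\phi$ be the odd function given for $v\ge0$ by
\[
\phi(v)=\sum_{j\ge0}c_j\,\omega\big((v-v_{j+1})(v_j-v)\big),
\]
where the numbers $0<c_j\le2^{-j}$ decrease fast enough to make $\phi$ smooth. Put
\[
\alpha(u,v)=\delta^2\big(\chi(v)g(u)+\phi(v)\omega(u-2)\big).
\]
For $v\in U_j$ we have $\alpha_u>0$ and $0\le\alpha=O(\delta^22^{-j})$. The constant does not depend on the choice of $v_j$ or $c_j$, so we may assume that $\delta$ was chosen small enough to give $\alpha\le2^{-j-4}$.

Consider a target with $V(\vf)\in U_j$. It has $f_3>2^{-j-1}$. For the model $\alpha\ve_3$ its velocity is $(f_3-\alpha)\nabla\alpha$, and the factor is at least $2^{-j-2}$. Near the ends of $U_j$ we have $\chi'=0$, while $\phi'/\phi$ tends to $+\infty$ at the lower end and to $-\infty$ at the upper end. Choose a compact interval $I_j\subset U_j$ such that on $U_j\setminus I_j$ we have $\chi'=0$, $|\phi'|/\phi\ge1$, and $\phi'$ points towards $I_j$.

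Outside $I_j$ the coordinate $v$ never moves away from $I_j$. So it stays in a compact subinterval of $U_j$, and $u$ increases to infinity. For $u\ge3$ and $v\in U_j\setminus I_j$,
\[
\Big|\frac{dv}{du}\Big|=\frac{|\phi'(v)|}{\phi(v)}\cdot\frac{\omega(u-2)}{\omega'(u-2)}=\frac{|\phi'(v)|}{\phi(v)}(u-2)^2\ge1.
\]
Since $|U_j|<1$, we conclude that $v\in I_j$ whenever $u\ge4$.

\paragraph{Reaching the gates.} Let $\vartheta_j$ be a smooth nondecreasing function on $[j+4,j+5]$, equal to 0 near the left end and to 1 near the right end. On this range of $u$ put
\[
\alpha_j=(1-\vartheta_j(u))\,\alpha+\vartheta_j(u)\,2^{-j-4}(u-j-3).
\]
For $v\in U_j$ we have $\alpha\le2^{-j-4}(u-j-3)\le2^{-j-3}$. Hence $\alpha_j\le2^{-j-3}$ and $\partial_u\alpha_j>0$. Also $\partial_v\alpha_j=(1-\vartheta_j)\partial_v\alpha$. So under the model $\alpha_j\ve_3$ the trajectory keeps $v\in I_j$ and reaches $u=j+5$. Choose a compact interval $J_j\subset U_j$ with $I_j\subset\operatorname{int}J_j$. The map $\alpha_j\ve_3$ matches the gate
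\[
\big(j+5,\ I_j,\ J_j,\ \{\vf'\in\HH':f_3\ge2^{-j-1}\},\ 2^{-j-3}\ve_3,\ 2^{-j-4}\ve_3\big)
\]
in the space $\HH'$. Let $\lambda_j$ be the image of $\mu|_{\{V\in U_j\}}$ under the continuous map that sends $\vf$ to the pair formed by $\vf'$ and the value of $v$ at this gate. Apply Proposition~\ref{prop:tree} to this gate and $\lambda_j$. Define the smooth map $\Psi_j$ to be $\alpha\ve_3$ for $u\le j+4$, $\alpha_j\ve_3$ for $j+4\le u\le j+5$, and the map given by the proposition for $u\ge j+5$.

\paragraph{Conclusion.} Let $\rho_j(v)$ be a smooth function supported in $U_j$ and equal to 1 on $J_j$. Since $\alpha$ is odd in $v$, the same construction on $-U_j$, with $-\ve_3$ in place of $\ve_3$ and with the measure $\mu|_{\{V\in-U_j\}}$, gives $\Psi_j^-$ and $\rho_j^-$. Put
\[
\Psi=\alpha\ve_3+\sum_{j\ge0}\rho_j(v)\,(\Psi_j-\alpha\ve_3)+\sum_{j\ge0}\rho_j^-(v)\,(\Psi_j^--\alpha\ve_3).
\]
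The terms with index $j$ vanish for $u\le j+4$. So the sums are locally finite, $\Psi$ is smooth, and it has the required form for $u\le2$.

For almost every target, the trajectory of the model \eqref{eq:full} reaches $u=1$ with $v$ in some $\pm U_j$, and then reaches the corresponding gate. By Proposition~\ref{prop:tree}, for almost every target it stays beyond this gate with $v\in\pm\operatorname{int}J_j$, and $\Psi(u,v)\to\vf'$. Meanwhile \eqref{eq:linear} gives $x\to f_1$ and $2y\to f_2$. Thus $\Phi(\vw_\vf(t))\to\vf$ for $\mu$-almost every $\vf$. \qed

\end{document}
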